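\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}_\infty}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Limits of weak convergence]{The limits of weak convergence for the stochastic proximal point method in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke proved that the stochastic proximal point method converges weakly almost surely in separable Hadamard spaces, given a minimizer, Robbins--Monro step sizes and a Lipschitz-type growth condition. In Hilbert spaces and in locally compact spaces, the distance from the iterates to any fixed point converges as well. We show that this can fail completely. On the completed Billera--Holmes--Vogtmann tree space with infinitely many leaves there is a Lipschitz convex function for which, already without noise, the distance to \emph{every} point other than the weak limit oscillates over the largest interval that weak convergence permits. We also determine all possible cluster sets of the distance functions on a given convex subspace containing the limit, when the ambient space is allowed to vary. On the quantitative side, the geodesic projections that characterize weak convergence admit no fluctuation bound at all. Convex sets behave differently: for nonincreasing step sizes, the expected number of passages between two closed convex sets at distance $\eps$, before leaving a fixed ball, is $O(\eps^{-2})$ in every separable Hadamard space. The tree space example attains this order.
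\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

The stochastic proximal point method minimizes a mean $F(x)=\int f(e,x)\,d\mu(e)$ of convex functions by repeatedly applying the proximal map of a sampled function. It needs only distances and geodesics, so it is available in every Hadamard space, that is, in every complete $\mathrm{CAT}(0)$ space. A standard example is the space of phylogenetic trees of Billera, Holmes and Vogtmann \cite{BHV}. Ba\v{c}\'ak proved weak convergence of the deterministic method in this generality \cite{Bacak13}, and almost sure convergence of the stochastic method in locally compact spaces \cite{Bacak18}. Answering a question from \cite{Bacak23}, Pischke \cite{Pischke} recently obtained almost sure weak convergence in all separable Hadamard spaces.

Strong convergence of proximal iterations is known to fail in Hilbert spaces \cite{Gueler,BBDHV}. In nonlinear spaces, however, there is much room between weak and strong convergence. The notion used in \cite{Pischke} is only one of several inequivalent extensions of the linear one \cite{Kakavandi,Berdellima,LP}, and no example in a Hilbert space can tell these apart. We therefore ask two questions. Does the method converge in a finer sense than the one established in \cite{Pischke}? And can the convergence be quantified, in the manner of Doob's upcrossing inequality, without compactness or regularity assumptions?

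\subsection{Main results and related work}

We work in the setting of \cite{Pischke}. Thus $X$ is a separable Hadamard space, $(E,\mathcal E,\mu)$ is a complete probability space, and $f:E\times X\to(-\infty,+\infty]$ is jointly measurable, with each $f(e,\cdot)$ proper, convex and lower semicontinuous. The mean $F$ is assumed to be proper and to have a minimizer. From a point $x_0\in X$ one iterates
\[
x_{n+1}:=\prox^{f(\xi_{n+1},\cdot)}_{\lambda_n}(x_n),\qquad \prox^g_\lambda(x):=\argmin_{y\in X}\Big\{g(y)+\frac{d^2(x,y)}{2\lambda}\Big\},\tag{SPPA}\label{SPPA}
\]
where the samples and the step sizes $\lambda_n>0$ satisfy
\[
(\xi_{n+1})\text{ i.i.d.\ with law }\mu,\qquad \sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty.\tag{A1}\label{A1}
\]
The growth condition asks for a positive $L\in L^2(\mu)$ and a point $p\in X$ with
\[
f(e,x)-f(e,y)\le L(e)(1+d(x,p))\,d(x,y)\quad\text{for a.e.\ $e$ and all }x,y.\tag{A2}\label{A2}
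\]

\begin{theorem}[{\cite[Theorem 1.2, Lemmas 3.1 and 3.7]{Pischke}}]\label{known}
Under these assumptions, almost surely $(x_n)$ converges weakly to a point $z\in\argmin F$ and the limit $r:=\lim_n d(x_n,z)$ exists.
\end{theorem}

For every $y\in X$ this gives (see Lemma \ref{cluster})
\begin{equation}\label{window}
\sqrt{r^2+d^2(y,z)}\le\liminf_{n\to\infty}d(x_n,y)\le\limsup_{n\to\infty}d(x_n,y)\le r+d(y,z).
\end{equation}
If $X$ is a Hilbert space, or is locally compact, then $d(x_n,y)$ converges to the left-hand side for all $y$. This is weak convergence in the finer sense of Kakavandi \cite{Kakavandi}. In general one might at least hope that $d(x_n,y)$ has some limit, which would be convergence in the metric compactification of $X$. Our first result shows that both outer inequalities in \eqref{window} can be equalities, at all points at once and with $r>0$.

Let $\TT$ be the completed union of the Billera--Holmes--Vogtmann spaces, and let $o$ be its cone point (see Section \ref{prelim}). By a \emph{proximal sequence} of a Lipschitz convex function $F$ we mean an iteration $x_{n+1}=\prox^F_{\lambda_n}(x_n)$. This is \eqref{SPPA} with $E$ a single point, and \eqref{A2} holds.

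\begin{theorem}\label{tree}
There are a $1$-Lipschitz convex function $F:\TT\to\RR$ with unique minimizer $o$ and a point $x_0$ with $d(x_0,o)=1$ such that the following holds. For all step sizes $\lambda_n\in(0,1]$ with $\sum_n\lambda_n=\infty$, the proximal sequence has $r:=\lim_nd(x_n,o)\ge1/2$, and for every $y\in\TT$,
\[
\liminf_{n\to\infty}d(x_n,y)=\sqrt{r^2+d^2(y,o)},\qquad\limsup_{n\to\infty}d(x_n,y)=r+d(y,o).
\]
In particular, $d(x_n,y)$ converges only for $y=o$.
\end{theorem}

Next we describe everything that the distances to a given subspace can do. For a separable Hadamard space $Y$, a point $z\in Y$ and $r\ge0$, let $\mathcal H(Y,z,r)$ be the set of functions $d(a,\cdot)|_Y$, where $a$ lies in some Hadamard space containing $Y$, the point of $Y$ nearest to $a$ is $z$, and $d(a,z)=r$. We give this set the topology of pointwise convergence. The two bounds in \eqref{window} belong to it: take the product of $Y$ with a line, or attach a segment at $z$. For a sequence in a space containing $Y$, write $\mathfrak D_Y(x_n)$ for the set of pointwise limits of subsequences of $d(x_n,\cdot)|_Y$.

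\begin{theorem}\label{char}\leavevmode
\begin{enumerate}
\item In Theorem \ref{known}, almost surely, for every closed convex $Y\subseteq X$ containing $z$ the set $\mathfrak D_Y(x_n)$ is a nonempty compact connected subset of $\mathcal H(Y,z,r)$.
\item Conversely, let $Y$ be a separable Hadamard space, $z\in Y$ and $r>0$. Let $\mathcal L\subseteq\mathcal H(Y,z,r)$ be nonempty, compact and connected, and let $(\lambda_n)$ be as in \eqref{A1}. Then there are a separable Hadamard space $X\supseteq Y$, a $1$-Lipschitz convex function on $X$ with unique minimizer $z$, and a proximal sequence of this function with $\mathfrak D_Y(x_n)=\mathcal L$.
\end{enumerate}
\end{theorem}

So, over the class of all separable Hadamard spaces, connectedness is the only property of these cluster sets that can be added to Theorem \ref{known}.

We turn to the second question. A bounded sequence converges weakly to $z$ exactly when its projections $P_\gamma x_n$ converge to $z$ for every geodesic segment $\gamma$ issuing from $z$ (see \cite{Bacak14,LP}). These projections take the place of linear functionals, so one would like to bound their fluctuations. No such bound exists.

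\begin{theorem}\label{nobound}
There are a geodesic $\gamma$ of length $1$ in $\TT$ issuing from $o$ and a point $x_0$ with $d(x_0,o)\le2$ such that the following holds. Given step sizes $\lambda_n\in(0,1]$ with $\sum_n\lambda_n=\infty$ and any $\psi:\NN\to\NN$, there is a $2$-Lipschitz convex function with unique minimizer $o$ along whose proximal sequence $d(o,P_\gamma x_n)$ upcrosses $[2^{-k-3},2^{-k-2}]$ at least $\psi(k)$ times, for every $k\ge1$.
\end{theorem}

This is possible because the ``half-spaces'' cut out by $P_\gamma$ need not be convex. For $A,B\subseteq X$ and $I\subseteq\NN$, let $U(A,B;I)$ be the supremum of all $k$ for which there are $m_1<n_1<\dots<m_k<n_k$ in $I$ with $x_{m_i}\in A$ and $x_{n_i}\in B$. For $R\ge d(x_0,p)$ put
\begin{equation}\label{vn}
\zeta_R:=\inf\{n: d(x_n,p)>R\},\qquad v_n:=(1+R)^2\lambda_n^2\int L^2\,d\mu,\qquad V:=\sum_nv_n.
\end{equation}
By Theorem \ref{known}, $\PP(\zeta_R=\infty)\to1$ as $R\to\infty$.

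\begin{theorem}\label{upcross}
In the setting of Theorem \ref{known}, suppose that $(\lambda_n)$ is nonincreasing. For all closed convex $A,B\subseteq X$ with $d(A,B)\ge\eps>0$,
\[
\EE\,U\big(A,B;[0,\zeta_R)\big)\le C\,\frac{R^2+V}{\eps^2},
\]
where $C$ is an absolute constant. Without monotonicity, the bound holds with an additional factor $1+V/\eps^2$.

The order $\eps^{-2}$ is optimal: for each sequence in Theorem \ref{tree} and each $\eps\in(0,1/2]$ there are such sets with $U(A,B;\NN)\ge\lfloor1/(4\eps^2)\rfloor$.
\end{theorem}

That the various weak convergences differ for general sequences is known \cite{Kakavandi,Berdellima,LP}. A proximal sequence is far more constrained: under \eqref{A1} its steps tend to zero, and each step approaches every point of the current sublevel set. We know of no earlier proximal sequence with a minimizer and divergent distance functions. Our examples borrow from Baillon \cite{Baillon}, G\"uler \cite{Gueler} and Hundal \cite{Hundal} the idea of turning through infinitely many directions while losing little radius. What we add is a way to do this while the geometry seen from the iterate keeps changing. For Theorem \ref{tree}, the tree alternates between edges that are compatible with a given tree and edges that conflict with all of it. For Theorem \ref{char}, we run a continuum of planar spirals in an $L^2$ space, timed so that at any moment nearly all of them are close to prescribed points.

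Quantitative results for stochastic methods in Hadamard spaces have been obtained under compactness assumptions by Neri, Pischke and Powell \cite{NPP}, and under regularity assumptions by Pischke and Powell \cite{PP}. They concern strong convergence, which fails in our setting. The proof of Theorem \ref{upcross} combines Doob's stopping times with Sturm's inductive means \cite{Sturm}, formed backwards in time from points selected greedily, as in the approximation lemma of Jones \cite{Jones}.

Two refinements are not addressed here. Theorem \ref{char}(2) does not prescribe a solution set larger than $\{z\}$, and we do not determine the optimal order in Theorem \ref{upcross} for nonmonotone step sizes.

\section{Preliminaries}\label{prelim}

We use the following standard facts on Hadamard spaces, see \cite{Bacak14,BH}. Writing $(1-t)x\oplus ty$ for the points of the geodesic from $x$ to $y$, one has
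\begin{equation}\label{CN}
d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+td^2(y,w)-t(1-t)d^2(x,y).
\end{equation}
The metric is jointly convex. The quadruple inequality states that
\begin{equation}\label{quad}
[a,b;\alpha,\beta]:=d^2(b,\alpha)+d^2(a,\beta)-d^2(a,\alpha)-d^2(b,\beta)\le2d(a,b)d(\alpha,\beta).
\end{equation}
The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and
\begin{equation}\label{proj}
d^2(x,y)\ge d^2(x,P_Kx)+d^2(P_Kx,y)\qquad(y\in K).
\end{equation}
Proximal maps are nonexpansive, and $u=\prox^g_\lambda(x)$ satisfies
\begin{equation}\label{proxineq}
2\lambda(g(u)-g(y))\le d^2(x,y)-d^2(u,y)-d^2(x,u)\qquad(y\in X).
\end{equation}
In particular, a proximal step does not increase the distance to a minimizer, and it has length at most $\lambda$ if $g$ is $1$-Lipschitz. A bounded sequence converges weakly to $z$ if $z$ minimizes $\limsup_kd(x_{n_k},\cdot)$ for every subsequence. Proximal sequences with $\sum_n\lambda_n=\infty$ converge weakly to a minimizer whenever one exists \cite{Bacak13}. Throughout, $t_n:=\sum_{k<n}\lambda_k$.

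Ultrapowers of Hadamard spaces, completions of $\mathrm{CAT}(0)$ spaces, and the spaces $L^2([0,1];W)$ with $W$ Hadamard are all Hadamard. By Reshetnyak's theorem \cite[II.11.1, II.11.3]{BH}, so is the space obtained by gluing Hadamard spaces along a common closed convex subset $K$. The pieces embed isometrically, and $d(x,y)=\inf_{w\in K}(d(x,w)+d(w,y))$ for points in different pieces.

\emph{Orthant spaces.} For a finite graph $\Gamma$, let $\mathcal O(\Gamma)$ consist of the nonnegative vectors indexed by its vertices whose support is a clique. With the induced length metric this is a Hadamard space, by Gromov's flag criterion (see \cite{BHV,MOP}). Its metric dominates the Euclidean one and agrees with it on each orthant. Deleting coordinates is a nonexpansive retraction, so induced subgraphs give isometrically embedded subspaces. For countable $\Gamma$ we let $\mathcal O(\Gamma)$ be the completion of the union over all finite induced subgraphs. It is a separable Hadamard space, with origin $o$ and unit vectors $\ee_j$. If $y$ is finitely supported and $j$ lies outside its support, then
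\begin{equation}\label{two}
d(r\ee_j,y)=\begin{cases}\sqrt{r^2+d^2(y,o)}&\text{if $j$ is adjacent to every vertex of the support,}\\ r+d(y,o)&\text{if $j$ is adjacent to none of them.}\end{cases}
\end{equation}
Indeed, the relevant subspace is an orthant in the first case, and an orthant with a ray attached at $o$ in the second.

A \emph{clade} is a finite set of at least two positive integers. Two distinct clades are adjacent if they are disjoint or nested. The orthant space of this graph is $\TT$. The clades properly contained in $\{1,\dots,m\}$ span the space of rooted trees with $m$ leaves from \cite{BHV}.

\emph{The one-step inequality.} Under \eqref{A2}, $F$ is finite and Lipschitz on bounded sets. Suppose that $d(x_n,p)\le R$, and put $\Delta=d(x_n,x_{n+1})$ and $\xi=\xi_{n+1}$. Then \eqref{proxineq} and \eqref{A2} give
\[
d^2(x_{n+1},y)\le d^2(x_n,y)+2\lambda_n(f(\xi,y)-f(\xi,x_n))+2\lambda_nL(\xi)(1+R)\Delta-\Delta^2.
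\]
Let $\EE_n$ denote conditional expectation given $\mathsf F_n=\sigma(\xi_1,\dots,\xi_n)$. Maximizing over $\Delta$ and using independence, we get the following form of an inequality from \cite{Bacak18,Pischke}: on $\{d(x_n,p)\le R\}$, for every $\mathsf F_n$-measurable $y$,
\begin{equation}\label{step}
\EE_nd^2(x_{n+1},y)\le d^2(x_n,y)+2\lambda_n(F(y)-F(x_n))+v_n.
\end{equation}
In particular, $\EE_nd^2(x_{n+1},x_n)\le v_n$ on this event.

\section{The examples}

\subsection{Key lemmas}

We begin with the constraints that weak convergence does impose.

\begin{lemma}\label{cluster}
Let $Y$ be a closed convex subset of a separable Hadamard space $X$. Suppose that $(x_n)$ converges weakly to $z\in Y$ and that $d(x_n,z)\to r$. Then $\mathfrak D_Y(x_n)$ is a nonempty compact subset of $\mathcal H(Y,z,r)$, and \eqref{window} holds for all $y\in X$. If $d(x_n,x_{n+1})\to0$, then $\mathfrak D_Y(x_n)$ is connected.
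\end{lemma}

\begin{proof}
The functions $d(x_n,\cdot)|_Y$ are $1$-Lipschitz and bounded at $z$. As $Y$ is separable, they lie in a compact metrizable set. The cluster set of a sequence in a compact metric space is nonempty and compact, and it is connected if the distance between consecutive terms tends to zero.

Let $h=\lim_kd(x_{n_k},\cdot)|_Y$. The subsequence defines a point $a$ in an ultrapower of $X$ with $h=d(a,\cdot)|_Y$. Weak convergence gives $r=h(z)\le h(y)$ for all $y\in Y$. Hence $P_Ya=z$ and $h\in\mathcal H(Y,z,r)$. Taking $Y=X$, we obtain \eqref{window} from \eqref{proj} and the triangle inequality.
\end{proof}

The next lemma lets us build each example on a convenient subspace.

\begin{lemma}\label{extend}
Let $K$ be a closed convex subset of a Hadamard space $X$, and let $F:K\to\RR$ be convex and $\ell$-Lipschitz, $\ell>0$, with a minimizer. Then $F$ has a convex $\ell$-Lipschitz extension to $X$ with the same minimizers and the same proximal maps on $K$.
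\end{lemma}

\begin{proof}
Put $\hat F(x):=\inf_{w\in K}(F(w)+\ell d(x,w))$. This is an $\ell$-Lipschitz extension, and it is convex by joint convexity of the metric. It has no new minimizers, since $\hat F\ge\min F+\ell d(\cdot,K)$. Finally, $d(y,w)\ge d(P_Ky,w)$ for $w\in K$, so $\hat F(y)\ge F(P_Ky)$. For $x\in K$, replacing $y$ by $P_Ky$ therefore does not increase the proximal objective.
\end{proof}

Successive projections onto nested convex sets can be imitated by a single Lipschitz function.

\begin{lemma}\label{shadow}
Let $X=K_0\supseteq K_1\supseteq\cdots$ be closed convex subsets of a Hadamard space with a common point $z$, and let $\delta_k>0$. There is a $1$-Lipschitz convex $F$ with $\argmin F=\bigcap_kK_k$ and the following property. For every proximal sequence with $d(x_0,z)\le1$, $\lambda_n\in(0,1]$ and $\sum_n\lambda_n=\infty$, there are $0=n_0<n_1<\cdots$ with
\[
x_{n_k}\in K_k,\qquad d(x_{n_k},P_{K_k}x_{n_{k-1}})\le\delta_k\qquad(k\ge1).
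\]
\end{lemma}

\begin{proof}
Choose $c_k>0$ recursively so that $\sum_{k\ge1}c_k\le1$ and $\ell_k:=\sum_{i>k}c_i\le\delta_k/(1+1/c_k)$. Put $F_k:=\sum_{i\ge k}c_id(\cdot,K_i)$ and $F:=F_1$. By nestedness, no projection $P_{K_j}$ increases any of the functions $d(\cdot,K_i)$. So every $K_j$ is invariant under the proximal maps of every $F_k$. Since $F=F_k$ on $K_{k-1}$, their proximal maps agree there.

Suppose that $u=\prox_\lambda^F(x)\notin K_k$, and put $y=P_{K_k}u$ and $y'=P_{K_k}x$. Then $F(u)-F(y)\ge c_kd(u,y)$. Using \eqref{proxineq}, \eqref{proj} and \eqref{quad} in turn,
\begin{align*}
2\lambda c_kd(u,y)&\le d^2(x,y)-d^2(u,y)-d^2(x,u)\\
&\le[x,y';u,y]-2d^2(u,y)\le2d(u,y)\big(d(x,y')-d(u,y)\big).
\end{align*}
Thus $d(u,K_k)\le d(x,K_k)-\lambda c_k$. Let $n_k$ be the first index with $t_{n_k}-t_{n_{k-1}}\ge1/c_k$. As $d(x_{n_{k-1}},K_k)\le d(x_{n_{k-1}},z)\le1$, it follows that $x_{n_k}\in K_k$.

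Now compare $u=\prox_\lambda^{F_k}(x)$ with $u'=\prox_\lambda^{c_kd(\cdot,K_k)}(x)$. Adding their two instances of \eqref{proxineq} gives $d^2(u,u')\le\lambda(F_{k+1}(u')-F_{k+1}(u))$, so $d(u,u')\le\lambda\ell_k$. The second map moves $x$ towards $P_{K_k}x$ by $\min\{\lambda c_k,d(x,K_k)\}$. Started from $x_{n_{k-1}}$, its iterates therefore reach $P_{K_k}x_{n_{k-1}}$ by index $n_k$. By nonexpansiveness, the total discrepancy is at most $\ell_k(1+1/c_k)\le\delta_k$.
\end{proof}

We apply this to move from one coordinate axis of an orthant space to the next.

\begin{lemma}\label{axes}
Let $\Gamma$ be a graph on $\{0,1,2,\dots\}$ in which $j\sim j+1$ for all $j$, and in which $j\sim k$ with $k>j+1$ implies $j+1\sim k$. There is a $1$-Lipschitz convex $F$ on $\mathcal O(\Gamma)$ with unique minimizer $o$ and the following property. For every proximal sequence from $\ee_0$ with $\lambda_n\in(0,1]$ and $\sum_n\lambda_n=\infty$, one has $r:=\lim_nd(x_n,o)\ge1/2$, and there are $m_0<m_1<\cdots$ with $d(x_{m_j},r\ee_j)\to0$.
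\end{lemma}

\begin{proof}
For $\theta\in[0,\pi/2]$, let $K_{j,\theta}$ be the closure of the set of finitely supported $w\in\mathcal O(\Gamma)$ with
\[
w(i)=0\ \text{ for }i<j,\qquad w(j)\sin\theta\le w(j+1)\cos\theta.
\]
These sets decrease in $\theta$, and $K_{j,\pi/2}=K_{j+1,0}$. The set $K_{j,0}$ belongs to an induced subgraph and is therefore convex.

For finitely supported $w\in K_{j,0}$, define $\Pi w$ by projecting $(w(j),w(j+1))$ onto the planar sector of polar angles $[\theta,\pi/2]$ and keeping all other coordinates. If $w(j)=0$, nothing changes. If $w(j)>0$, then by hypothesis the support of $w$ together with $j+1$ is a clique. In either case, $w$ and $\Pi w$ lie in a common orthant. The map $\Pi$ is nonexpansive for the Euclidean metric, hence also for the length metric. It thus extends to a nonexpansive retraction of $K_{j,0}$ onto $K_{j,\theta}$, and uniqueness of geodesics shows that $K_{j,\theta}$ is convex. Moreover, $\Pi$ is the metric projection, because
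\[
d(w,\Pi w)=\|w-\Pi w\|_2\le\|w-w'\|_2\le d(w,w')
\]
for finitely supported $w'\in K_{j,\theta}$. By density, $d(w,K_{j,0})\to d(w,o)$ for every $w$, so the sets intersect in $\{o\}$.

Let $N_j:=2^{j+4}$. Apply Lemma \ref{shadow}, with $\sum_k\delta_k\le1/4$, to the sets $K_{j,i\pi/(2N_j)}$, $1\le i\le N_j$, in decreasing order. Let $\Pi_j:K_{j,0}\to K_{j+1,0}$ be the composition of the $N_j$ projections belonging to $j$. We obtain increasing indices $m_j$, with $m_0=0$, such that
\[
x_{m_j}\in K_{j,0},\qquad d(x_{m_{j+1}},\Pi_jx_{m_j})\le\eta_j,\qquad\sum_j\eta_j\le1/4.
\]
For $\rho\ge0$ we have $\Pi_j(\rho\ee_j)=\rho\cos^{N_j}(\pi/(2N_j))\,\ee_{j+1}$, and the cosine factor is at least $1-2/N_j$. The product of these factors is at least $3/4$. By nonexpansiveness, $d(x_{m_j},o)\ge1/2$ for all $j$, so $r\ge1/2$.

It remains to see that the errors do not persist. Fix $i$ and a finitely supported $w\in K_{i,0}$. For large $j$, the point $\Pi_{j-1}\cdots\Pi_iw$ lies on the ray $\RR_+\ee_j$. Hence
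\[
\limsup_{j\to\infty}d(x_{m_j},\RR_+\ee_j)\le d(x_{m_i},w)+\sum_{l\ge i}\eta_l.
\]
The right-hand side can be made arbitrarily small. Since $d(x_{m_j},o)\to r$, the claim follows.
\end{proof}

Theorem \ref{char} requires exact control of both radius and timing, and for that we use an explicit function. Let $\Sigma$ be the Euclidean cone over $[0,\infty)$. Its points are $(\rho,\theta)$ with $\rho,\theta\ge0$, its apex $o$ corresponds to $\rho=0$, and
\[
d^2((\rho,\theta),(\rho',\theta'))=\rho^2+\rho'^2-2\rho\rho'\cos\min\{|\theta-\theta'|,\pi\}.
\]
This is a separable Hadamard space \cite[II.3.14]{BH}, locally Euclidean away from $o$.

\begin{lemma}\label{spiral}
Let $q:[0,\infty)\to(0,1/2]$ be right-continuous with $e^{\theta^3}q(\theta)$ nonincreasing, and put $g(\theta):=\int_\theta^\infty q$. Then $\Phi(\rho,\theta):=\rho g(\theta)$ is convex and $1$-Lipschitz on $\Sigma$, with unique minimizer $o$. Let $\ell^2:=\sum_n\lambda_n^2<\infty$, let $(\rho_n,\theta_n)$ be the proximal sequence of $\Phi$ from $(\rho_0,0)$, and put $\rho_\infty:=\lim_n\rho_n$.
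\begin{enumerate}
\item If $\rho_0\ge4e^6\ell$, then $\rho_\infty\ge e^{-6}\rho_0$.
\item If $\rho_\infty>0$, then
$\displaystyle\ \frac{\rho_\infty}2\int_0^{\theta_n}\frac{d\theta}{q(\theta)}\le t_n\le\frac{\rho_0\theta_n}{q(\theta_n)}$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $(\theta+u)^3-\theta^3\ge\max\{u^3,3\theta^2u\}$ we get $g\le\kappa q$, where $\kappa(\theta):=\min\{1,\theta^{-2}\}$. So the slope of $\Phi$ is at most $\sup\sqrt{g^2+q^2}\le1$. As $g$ is convex and positive,
\[
g(\theta+u)\ge g(\theta)-q(\theta)u\ge g(\theta)\cos u-q(\theta)\sin u
\]
for small $|u|$. Thus $\Phi$ has a local linear support at every point other than $o$, and it is convex along geodesics avoiding $o$. It is convex along the remaining geodesics because it is linear on rays, zero at $o$ and positive elsewhere.

The sequence $(\rho_n)$ is nonincreasing. Suppose that $\rho_{n+1}>0$ and put $\phi_n:=\theta_{n+1}-\theta_n$. Comparing the proximal objective with its values at $(\rho_{n+1},\theta_n)$ and at $o$ shows that $0\le\phi_n<\pi/2$. The first-order conditions read
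\begin{equation}\label{foc}
\rho_{n+1}=\rho_n\cos\phi_n-\lambda_ng(\theta_{n+1}),\qquad\lambda_nq(\theta_{n+1})\le\rho_n\sin\phi_n\le\lambda_nq(\theta_{n+1}-).
\end{equation}
Here the first inequality comes from increasing the angle. It forces $\phi_n>0$, so the angle may also be decreased, which gives the second. Consequently,
\[
\phi_n\le\frac{\lambda_n}{\rho_n},\qquad\rho_{n+1}\ge\rho_n(1-u_n),\qquad u_n:=\frac{\phi_n^2}2+\kappa(\theta_{n+1})\phi_n.
\]
As long as $\rho_n\ge4\ell$, we have $\rho_{n+1}\ge\rho_n-\lambda_n>0$ and $u_n\le1/2$. The sum of the $u_n$ over these indices is at most $1/32+\int_0^\infty\kappa<3$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, item (1) follows by induction.

For (2), let $k<n$. As $q$ is nonincreasing, \eqref{foc} yields
\[
\frac{\rho_\infty}{2}\int_{\theta_k}^{\theta_{k+1}}\frac{d\theta}{q(\theta)}\le\frac{\rho_k\sin\phi_k}{q(\theta_{k+1}-)}\le\lambda_k\le\frac{\rho_0\phi_k}{q(\theta_n)}.
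\]
Now sum over $k$.
\end{proof}

\subsection{Derivation of Theorems \ref{tree}, \ref{char} and \ref{nobound}}

\begin{proof}[Proof of Theorem \ref{tree}]
Let $M_j:=\{2j+1,2j+2\}$ for $j\ge0$. For even $j$, put $S_j:=M_j$. For odd $j$, let $S_j$ consist of $M_j$ and exactly one element from each of $M_0,\dots,M_{j-2}$. We make these choices so that, for every $l$, every selection of one element from each of $M_0,\dots,M_l$ is contained in $S_j$ for infinitely many odd $j$. This is possible because there are only countably many such selections.

For $i<j$, the clades $S_i$ and $S_j$ are disjoint if $j$ is even or $i=j-1$. Otherwise $S_j$ contains exactly one element of $M_i\subseteq S_i$, while $M_j$ misses $S_i$, so they are neither disjoint nor nested. The graph induced on the $S_j$ therefore satisfies the hypothesis of Lemma \ref{axes}. Extend the resulting function to $\TT$ by Lemma \ref{extend}. Writing $\ee_j$ for the unit vector of $S_j$ and starting at $x_0=\ee_0$, we get $r\ge1/2$ and
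\begin{equation}\label{visit}
d(x_{m_j},r\ee_j)\to0.
\end{equation}
The sequence converges weakly to $o$, so \eqref{window} holds by Lemma \ref{cluster}. We show that its two bounds are attained. All quantities involved are $1$-Lipschitz in $y$, so we may assume that $y$ is finitely supported, with all its clades inside $M_0\cup\dots\cup M_l$.

For even $j>l$, the clade $S_j$ is disjoint from all clades of $y$. By \eqref{two} and \eqref{visit}, the lower bound is attained.

The inclusion-minimal clades of $y$ are pairwise disjoint. Choose a pair of elements in each of them. These pairs form a matching, and so do $M_0,\dots,M_l$. A union of two matchings has no odd cycle. Hence some subset of $M_0\cup\dots\cup M_l$ contains exactly one element of every pair in either matching. For infinitely many odd $j\ge l+2$, this subset is the trace of $S_j$ on $M_0\cup\dots\cup M_l$. Such an $S_j$ meets every clade of $y$, contains none, and is contained in none. By \eqref{two} and \eqref{visit}, the upper bound is attained.
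\end{proof}

\begin{remark}
Branching geodesics are not needed for distances to diverge. Consider $L^2([0,1];\mathbb H^2)$, which belongs to the class of Hilbert--Hadamard spaces studied in \cite{GWY,Pischke2}. A line $\RR\subseteq\mathbb H^2$ gives a flat subspace $L^2([0,1];\RR)$. Choose orthonormal functions $\ee_j$ in it with $|\ee_j|=\sqrt2\,\mathbf 1_{[0,1/2]}$ for odd $j$ and $|\ee_j|=\sqrt2\,\mathbf 1_{(1/2,1]}$ for even $j$. They span the orthant space of the complete graph, so Lemmas \ref{axes} and \ref{extend} give \eqref{visit} again. Let $y$ equal $0$ on $(1/2,1]$, and on $[0,1/2]$ a fixed point at distance $1$ on the perpendicular through $0$. Then $d^2(r\ee_j,y)=r^2+1/2$ for even $j$. For odd $j$ it is a strictly larger constant, by the hyperbolic Pythagorean theorem. Thus $d(x_n,y)$ diverges.
\end{remark}

\begin{proof}[Proof of Theorem \ref{char}]
By \eqref{step}, $\sum_{n<\zeta_R}d^2(x_n,x_{n+1})$ has finite mean for every $R$. As $(x_n)$ is almost surely bounded, $d(x_n,x_{n+1})\to0$ almost surely. Item (1) now follows from Theorem \ref{known} and Lemma \ref{cluster}. We prove (2).

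\emph{The space.} Any two points of the compact connected metrizable space $\mathcal L$ are joined by finite chains with arbitrarily small steps. Passing through finer and finer nets along such chains, we find a sequence $(h_j)_{j\ge0}$ in $\mathcal L$ with cluster set $\mathcal L$ and $h_{j+1}-h_j\to0$ pointwise. Realize $h_j$ by a point $a_j$ of a Hadamard space $Y_j\supseteq Y$. Passing to the closed convex hull of $Y\cup\{a_j\}$, we may take $Y_j$ separable.

Glue all the $Y_j$ along $Y$. Every point of the segment $[z,a_j]$ projects to $z$ on $Y$, so geodesics between different such segments pass through $z$. Their union is therefore a complete convex star with legs of length $r$. It is isometric to the convex subset $\{(\rho,j\pi):\rho\le r,\ j\ge0\}$ of $\Sigma$. Glue on $\Sigma$ along this star and call the result $W$. In $W$ we have $z=o$ and $a_j=(r,j\pi)$. Let $X:=L^2([0,1];W)$. This is a separable Hadamard space, and it contains $Y$ as a set of constant maps.

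\emph{The function.} For $u\in[0,1]$, let $\Phi_u$ be the function from Lemma \ref{spiral} for
\[
q_u(\theta):=\exp\big(-\theta^3-(1+u)4^{\lfloor\theta/\pi\rfloor}\big).
\]
On $L^2([0,1];\Sigma)$ put $F(x):=\int_0^1\Phi_u(x(u))\,du$. This function is convex and $1$-Lipschitz with unique minimizer $z$, and we extend it to $X$ by Lemma \ref{extend}. Since $\Phi_u(w)$ is jointly continuous, its proximal maps are measurable in $u$. The proximal objective of $F$ is an integral, so it is minimized separately for each $u$.

Let $\rho_\infty(u,\rho)$ be the limiting radius for $\Phi_u$ from $(\rho,0)$. It is measurable in $u$, $1$-Lipschitz in $\rho$, and at most $\rho$. Put
\[
\rho_0(u):=\inf\{\rho\in\mathbb Q_+:\rho_\infty(u,\rho)>r\}.
\]
This function is measurable, Lemma \ref{spiral}(1) bounds it by $\bar r:=e^6\max\{4\ell,2r\}$, and continuity gives $\rho_\infty(u,\rho_0(u))=r$. Start at $x_0(u):=(\rho_0(u),0)$ and write $x_n(u)=(\rho_n(u),\theta_n(u))$.

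\emph{The timing.} For large $n$ define $j=j(n)$ and $s=s(n)\in[0,1]$ by
\[
4^j\le\log t_n<4^{j+1},\qquad s:=\min\{4^{-j}\log t_n-1,\,1\}.
\]
Let $w_n\in X$ equal $a_{j+1}$ on $[0,s]$ and $a_j$ on $(s,1]$. We claim that $d(x_n,w_n)\to0$.

Fix $\delta\in(0,1/2)$. Put $i:=j+1$ if $u\in[\delta,s-\delta]$, and $i:=j$ if $u\in[s+\delta,1]$. This omits a set of measure at most $3\delta$, and in both cases
\[
(1+u)4^{i-1}+\delta4^j\le\log t_n\le(1+u)4^i-\delta4^j.
\]
If $\theta_n(u)<i\pi$, then the upper bound in Lemma \ref{spiral}(2) gives
\[
\log t_n\le\log(\bar ri\pi)+(i\pi)^3+(1+u)4^{i-1}.
\]
This is impossible for large $n$, uniformly in $u$. So $\theta_n(u)\ge i\pi$, and the lower bound in the same lemma gives
\[
\frac r2\,(\theta_n(u)-i\pi)\le t_n\exp\big(-(1+u)4^i\big)\le\exp(-\delta4^j).
\]
Also $\rho_n\to r$ in $L^2$ by dominated convergence, and $d(x_n(u),w_n(u))\le2\bar r$ everywhere. Hence $\limsup_nd^2(x_n,w_n)\le12\bar r^2\delta$, which proves the claim.

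For $y\in Y$ we have $d^2(w_n,y)=s\,h_{j+1}^2(y)+(1-s)h_j^2(y)$. It follows that $d(x_n,y)-h_{j(n)}(y)\to0$. Since $t_n\to\infty$ with bounded increments, $j(n)$ tends to infinity and takes every large integer value. So $\mathfrak D_Y(x_n)$ is the cluster set of $(h_j)$, which is $\mathcal L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nobound}]
The clade $\{1,2\}$ and the clades inside $\{3,4,\dots\}$ span a copy of $\TT\times[0,\infty)$ in $\TT$, with the same origin. By Lemma \ref{extend} we may work in this product. Keep $F$, $(x_n)$, $m_j$ and $\ee_j$ from the proof of Theorem \ref{tree}, and put
\[
\gamma(s):=(s\ee_0/\sqrt2,\ s/\sqrt2),\qquad s\in[0,1].
\]
Let $j\ge2$ and $0\le\tau\le1/2$. By \eqref{two}, the squared distance from $(r\ee_j,\tau)$ to $\gamma(s)$ is $r^2+\tau^2+s^2-\sqrt2\tau s$ for even $j$, and it is larger by $\sqrt2rs$ for odd $j$. As $r\ge\tau$, the projection has parameter $s=\tau/\sqrt2$ for even $j$ and $s=0$ for odd $j$.

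For $k\ge1$, use \eqref{visit} to choose $n_k\ge1$ so that $2\psi(k)+1$ consecutive values $j\ge2$ satisfy $m_j\le n_k$ and $d(x_{m_j},r\ee_j)\le2^{-k-4}$. Then choose $c_k>0$ with $\sum_{i\ge k}c_i\le2^{-k-1}/n_k$ for all $k$, and set
\[
g(\tau):=\sum_{k\ge1}c_k\max\{\tau-2^{-k-1},0\}.
\]
The function $F(x)+g(\tau)$ is convex and $2$-Lipschitz, and the origin is its only minimizer. Its proximal sequence from $(\ee_0,1/2)$ is $(x_n,\tau_n)$, where $(\tau_n)$ is the nonincreasing proximal sequence of $g$. A step of $(\tau_n)$ ending below $2^{-k}$ has length at most $\sum_{i\ge k}c_i$. Thus $\tau_n\ge2^{-k-1}$ for $n\le n_k$.

Since $P_\gamma$ is nonexpansive, the projection parameter at the chosen indices $m_j$ is at most $2^{-k-4}$ for odd $j$. For even $j$ it is at least $2^{-k-1}/\sqrt2-2^{-k-4}>2^{-k-2}$. This gives $\psi(k)$ upcrossings.
\end{proof}

\section{The upcrossing inequality}

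\subsection{Key lemmas}

Fix $R$, $A$, $B$ and $\eps$ as in Theorem \ref{upcross}. The letter $C$ denotes absolute constants. Let $A'$ and $B'$ be the closed $\eps/4$-neighbourhoods of $A$ and $B$. They are convex and at distance at least $\eps/2$. Abbreviate $U(I):=U(A,B;I)$ and $U'(I):=U(A',B';I)$. We use two counting facts. Cutting $I$ into two consecutive parts loses at most one crossing. A nondecreasing change of indices that moves each iterate by at most $\eps/4$ turns crossings from $A$ to $B$ into as many crossings from $A'$ to $B'$.

A \emph{run} is given by deterministic data: indices $s\le N$, a closed convex subset $Y$ of the ball $\overline B_R(p)$, and a point $x_s\in Y$ from which \eqref{SPPA} is started at index $s$. With $\zeta$ the first exit time from $Y$, put
\[
I:=\{n: s\le n\le N,\ n<\zeta\},\quad\tilde x_n:=x_{n\wedge\zeta},\quad V_I:=\sum_{s\le n<N}v_n,\quad G:=F-\inf_YF.
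\]
Let $D$ be any number with $D\ge\diam Y$ and $D^2\ge V_I$. By the strong Markov property, estimates for runs also apply conditionally at stopping times. Summing \eqref{step} and letting $F(y)$ tend to $\inf_YF$ gives
\begin{equation}\label{energy}
\EE\sum_{n\in I,\,n<N}\lambda_nG(x_n)\le D^2.
\end{equation}
For $y\in Y$, inequality \eqref{step} also gives
\begin{equation}\label{drift}
H_n(y):=\EE_nd^2(\tilde x_{n+1},y)-d^2(\tilde x_n,y)\le2\lambda_nG(y)+v_n,\qquad\EE_nd^2(\tilde x_{n+1},\tilde x_n)\le v_n.
\end{equation}

The central estimate counts crossings among iterates with small function values. One would like to test \eqref{drift} against means of future iterates, but those are not adapted. We instead select deterministic points from among the possible future crossings.

\begin{lemma}\label{core}
For a run, let $I^*:=\{n\in I:(t_n-t_s)G(x_n)\le D^2\}$. Then $\EE U(I^*)\le CD^2/\eps^2$.
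\end{lemma}

\begin{proof}
We may assume $\eps\le D$, since otherwise there is no crossing. For $y\in Y$ define
\[
\Lambda_n(y):=d^2(x_s,y)-\EE d^2(\tilde x_n,y)+4(t_n-t_s)G(y)+2\sum_{s\le l<n}v_l.
\]
By \eqref{drift}, $|H_l(y)|\le-H_l(y)+4\lambda_lG(y)+2v_l$. Hence
\begin{equation}\label{TV}
\EE\sum_{m\le l<n}|H_l(y)|\le\Lambda_n(y)-\Lambda_m(y).
\end{equation}
In particular, $\Lambda_n(y)$ is nonnegative and nondecreasing in $n$.

Cut $[s,N]$ into consecutive deterministic intervals $J$, closing each one as soon as $\EE U(I^*\cap J)\ge1$. This expectation is then below $2$. If $k$ intervals are completed, then $\EE U(I^*)\le3k+1$, counting the cuts and the remainder. It suffices to show that $k\le36D^2/\eps^2$. Assume $k\ge1$, label the completed intervals $J_i=[m_i,n_i]$ \emph{from right to left}, and put
\[
\Theta_i:=\Lambda_{n_i}-\Lambda_{m_i},\qquad V_i:=\sum_{m_i\le l<n_i}v_l.
\]

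\emph{Selecting a crossing.} We claim that for each $i$ and all $\alpha,\beta\in Y$ there are $a\in A\cap Y$ and $b\in B\cap Y$ with
\begin{gather}
(t_{m_i}-t_s)\max\{G(a),G(b)\}\le D^2,\label{low}\\
[a,b;\alpha,\beta]\le\Theta_i(\alpha)+\Theta_i(\beta)+2d(\alpha,\beta)\sqrt{V_i}.\label{select}
\end{gather}
The process $Z_n:=d^2(\tilde x_n,\alpha)-d^2(\tilde x_n,\beta)$ satisfies $Z_n-Z_m=[\tilde x_m,\tilde x_n;\alpha,\beta]$. In its Doob decomposition the predictable increments are $H_n(\alpha)-H_n(\beta)$. By \eqref{quad} and \eqref{drift}, the martingale increments have variance at most $4d^2(\alpha,\beta)v_n$.

Let $\sigma_1\le\tau_1\le\sigma_2\le\cdots$ be the successive entrance times into $A$ and $B$ along $I^*\cap J_i$, truncated at $n_i$. They are stopping times, and the first $U_i:=U(I^*\cap J_i)$ pairs are crossings. By \eqref{TV}, the Cauchy--Schwarz inequality and orthogonality of martingale increments,
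\[
\EE\sum_{l\le U_i}(Z_{\tau_l}-Z_{\sigma_l})\le\Theta_i(\alpha)+\Theta_i(\beta)+2d(\alpha,\beta)\sqrt{V_i\,\EE U_i}.
\]
As $\EE U_i\ge1$, this is at most $\EE U_i$ times the right-hand side of \eqref{select}. So the endpoints $a,b$ of some crossing on some sample path satisfy \eqref{select}. They satisfy \eqref{low} by the definition of $I^*$.

\emph{Averaging backwards.} Let $(\alpha_1,\beta_1)$ be any pair provided by the claim for $i=1$. For $i\ge2$, apply the claim to $(\alpha_{i-1},\beta_{i-1})$ to get $(a_i,b_i)$, and set
\[
\alpha_i:=\tfrac{i-1}i\alpha_{i-1}\oplus\tfrac1ia_i\in A\cap Y,\qquad\beta_i:=\tfrac{i-1}i\beta_{i-1}\oplus\tfrac1ib_i\in B\cap Y.
\]
Put $u_i:=i\,d(\alpha_i,\beta_i)\ge i\eps$. Applying \eqref{CN} in both arguments, and then \eqref{select}, gives
\[
u_i^2\le u_{i-1}^2+d^2(a_i,b_i)+(i-1)[a_i,b_i;\alpha_{i-1},\beta_{i-1}]\le\big(u_{i-1}+\sqrt{V_i}\big)^2+c_i,
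\]
where $c_i:=D^2+(i-1)(\Theta_i(\alpha_{i-1})+\Theta_i(\beta_{i-1}))$. With $c_1:=D^2$, induction yields
\begin{equation}\label{uk}
k\eps\le u_k\le\sum_{i\le k}\sqrt{V_i}+\Big(\sum_{i\le k}c_i\Big)^{1/2}\le\sqrt kD+\Big(\sum_{i\le k}c_i\Big)^{1/2}.
\end{equation}

It remains to bound the last sum. The point $\tilde x_n$ is at most one step outside $Y$, so $\EE d(x_s,\tilde x_n)\le D+\sqrt{V_I}\le2D$. By \eqref{quad}, the function $d^2(x_s,\cdot)-\EE d^2(\tilde x_n,\cdot)$ is therefore $4D$-Lipschitz. It is also at most $D^2$ on $Y$. Using $d(\alpha_i,\alpha_{i-1})\le D/i$, the convexity of $G$ and \eqref{low}, we get
\[
i\Lambda_{m_i}(\alpha_i)\le(i-1)\Lambda_{m_i}(\alpha_{i-1})+(4+1+4+2)D^2.
\]
Since $n_i<m_{i-1}$, it follows that
\[
(i-1)\Theta_i(\alpha_{i-1})\le(i-1)\Lambda_{m_{i-1}}(\alpha_{i-1})-i\Lambda_{m_i}(\alpha_i)+11D^2.
\]
This telescopes, and $\Lambda_{m_1}(\alpha_1)\le7D^2$. The same holds for the $\beta_i$, so $\sum_{i\le k}c_i\le23kD^2$. Now \eqref{uk} gives $k\eps\le6\sqrt kD$.
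\end{proof}

We remove the restriction on function values by comparing each iterate with the best recent one.

\begin{lemma}\label{pieces}
For every run, $\EE U(I)\le C(1+V_I/\eps^2)D^2/\eps^2$.
\end{lemma}

\begin{proof}
Again assume $\eps\le D$. We cut $I$ into pieces at stopping times. For $n$ in a piece starting at $\sigma$, let $\pi(n)$ be the last index in $[\sigma,n]$ at which $F(x_l)$ is minimal. Start a new piece at $n+1\in I$ if
\[
d(x_{n+1},x_{\pi(n)})>\eps/4\qquad\text{or}\qquad\sum_{\sigma\le l\le n}\lambda_lG(x_l)>D^2.
\]
By \eqref{energy}, the expected number of cuts of the second kind is at most $1$. Put $Z_n:=d^2(x_n,x_{\pi(n)})$ for $n\in I$ and $Z_n:=0$ otherwise, so that $Z$ vanishes at the start of each piece. Let $\chi_{n+1}$ indicate a cut of the first kind at $n+1$. On $\{n\in I\}$ we have $Z_{n+1}+\eps^2\chi_{n+1}/16\le d^2(x_{n+1},x_{\pi(n)})$, and \eqref{step} gives
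\begin{equation}\label{record}
\EE_nd^2(x_{n+1},x_{\pi(n)})\le Z_n+v_n.
\end{equation}
Summing, the expected number of cuts of the first kind is at most $16V_I/\eps^2$.

On each piece, $\pi$ is nondecreasing and moves iterates by at most $\eps/4$. Moreover,
\[
(t_{\pi(n)}-t_\sigma)G(x_{\pi(n)})\le\sum_{\sigma\le l<\pi(n)}\lambda_lG(x_l)\le D^2.
\]
So the number of crossings in the piece is at most $U'(I^*)$ for the run started at $\sigma$. By Lemma \ref{core}, applied to $A'$ and $B'$, this has conditional mean at most $CD^2/\eps^2$. Add over the pieces and the cuts.
\end{proof}

Finally, we replace the diameter of $Y$ by the actual displacement of the run.

\begin{lemma}\label{local}
For a run, let $\Delta:=\max_{n\in I}d(x_n,x_s)$.
\begin{enumerate}
\item If $V_I\le\eps^2$, then $\EE U(I)\le C\,\EE\Delta^2/\eps^2$.
\item For every $y\in Y$, one has $\EE\Delta^2\le C\big(d^2(x_s,y)+(t_N-t_s)G(y)+V_I\big)$.
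\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $i\ge0$, let $\sigma_i$ be the first $n\in I$ with $d(x_n,x_s)>2^{i-2}\eps$, or $\infty$ if there is none. No crossing is completed before $\sigma_0$. If $I\cap[\sigma_i,\sigma_{i+1})$ is nonempty, it is the index set of a run in $Y\cap\overline B_{2^{i-1}\eps}(x_s)$, for which we may take $D=2^i\eps$. By Lemma \ref{pieces},
\[
\EE U(I)\le C\sum_{i\ge0}4^i\,\PP(\Delta>2^{i-2}\eps)\le C\,\EE\Delta^2/\eps^2.
\]

(2) Put $w_n:=d(\tilde x_n,y)$, $\delta_n:=w_{n+1}-w_n$ and $w_*:=\max_{s\le n\le N}w_n$, which is square-integrable. By \eqref{drift}, $\EE_n\delta_n^2\le v_n$ and $2w_n\EE_n\delta_n\le2\lambda_nG(y)+v_n$. Write
\[
w_n^2=w_s^2+\sum_{s\le l<n}(2w_l\EE_l\delta_l+\delta_l^2)+M_n,\qquad M_n:=2\sum_{s\le l<n}w_l(\delta_l-\EE_l\delta_l).
\]
The martingale $M$ has predictable quadratic variation $\langle M\rangle_N\le4w_*^2V_I$. The Burkholder--Gundy inequality $\EE\max_n|M_n|\le C\,\EE\langle M\rangle_N^{1/2}$ \cite{BG} now gives
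\[
\EE w_*^2\le w_s^2+2(t_N-t_s)G(y)+2V_I+C\sqrt{V_I\,\EE w_*^2}.
\]
Absorb the last term and use $\Delta\le2w_*$.
\end{proof}

\subsection{Derivation of Theorem \ref{upcross}}

\begin{proof}[Proof of Theorem \ref{upcross}]
Take $Y=\overline B_R(p)$, $\zeta=\zeta_R$ and $D^2=4R^2+V$. We may assume $\eps\le D$. By monotone convergence, \eqref{energy} and Lemmas \ref{core} and \ref{pieces} also hold with $N=\infty$. Lemma \ref{pieces} is then the stated bound for arbitrary step sizes.

Now let $(\lambda_n)$ be nonincreasing. The indices with $v_n>\eps^2$ form an initial segment of length at most $V/\eps^2$, and they take part in at most that many crossings. Restarting after them, we may assume $v_n\le\eps^2$ for all $n$.

\emph{Blocks.} We partition $\NN$ into deterministic intervals $Q_i=[s_i,s_{i+1})$, writing $T_i:=\sum_{n\in Q_i}\lambda_n$ and $V_i:=\sum_{n\in Q_i}v_n$. Let $Q_0:=\{0\}$, and let $Q_{i+1}$ be the shortest next interval with
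\[
T_{i+1}\ge2T_i\qquad\text{or}\qquad V_{i+1}\ge\eps^2.
\]
Then $T_{i+1}\le3T_i$ by monotonicity. The sum of the $v_n$ over a block without its last index is below $\eps^2$, so $V_i\le2\eps^2$.

Call $i$ exceptional if $T_{i+1}<2T_i$. In that case $V_{i+1}\ge\eps^2$, so there are at most $V/\eps^2$ exceptional indices. As $v_n/\lambda_n$ is nonincreasing, they satisfy $T_{i+1}/T_i\ge V_{i+1}/V_i\ge1/2$. Put $\nu_i:=(T_0+\dots+T_i)/T_i$. Then $\nu_{i+1}\le3\nu_i$ for exceptional $i$, and $\nu_{i+1}\le1+\nu_i/2$ otherwise. The quantity $\log\max\{\nu_i,3\}$ starts at its least possible value and rises by at most $\log3$ at an exceptional index. At any other index it does not rise, and it drops by at least $\log(4/3)$ if $\nu_i>4$. Therefore
\begin{equation}\label{short}
\#\{i:\nu_i>4\}\le5V/\eps^2.
\end{equation}

\emph{Displacements.} If $s_i<\zeta$, let $\Delta_i$ be the maximum of $d(x_n,x_{s_i})$ over $n\in Q_i\cap[0,\zeta)$, and let $y_i=x_{l_i}$ be the last iterate in this range at which $F$ is minimal. Otherwise put $\Delta_i:=0$. We have
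\begin{equation}\label{best}
\sum_i\EE\big[T_iG(y_i);\,s_{i+1}<\zeta\big]\le D^2,\qquad\EE\big[d^2(x_{s_{i+1}},y_i);\,s_{i+1}<\zeta\big]\le V_i.
\end{equation}
The first bound follows from \eqref{energy}. The second follows by summing \eqref{record} over $Q_i$, treated as a single piece. Apply Lemma \ref{local}(2) to $Q_{i+1}$, conditionally on $\mathsf F_{s_{i+1}}$ and with $y=y_i$. Since $T_{i+1}\le3T_i$ and $\Delta_0=0$, \eqref{best} gives
\begin{equation}\label{displ}
\sum_i\EE\Delta_i^2\le CD^2.
\end{equation}

\emph{Counting.} Call a block with $s_i<\zeta$ good if
\[
s_{i+1}<\zeta,\qquad\nu_i\le4,\qquad\Delta_i\le\eps/8,\qquad T_iG(y_i)\le D^2/4,
\]
and bad otherwise. At most one block violates the first condition. By \eqref{short}, \eqref{displ} and \eqref{best}, the expected number of bad blocks is thus at most $CD^2/\eps^2$.

Consider any finite family of successive crossings before $\zeta$. Some lie within a single block. Of the others, at most two have an endpoint in any given bad block. For each remaining crossing, move both endpoints to the indices $l_i$ of their blocks. This moves iterates by at most $\eps/4$, and $t_{l_i}G(y_i)\le\nu_iT_iG(y_i)\le D^2$, so $l_i\in I^*$. Hence
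\[
U([0,\zeta))\le\sum_iU(Q_i\cap[0,\zeta))+2\,\#\{\text{bad blocks}\}+U'(I^*).
\]
The first term has mean at most $CD^2/\eps^2$ by Lemma \ref{local}(1) and \eqref{displ}. So does the last, by Lemma \ref{core}. This proves the upper bound.

\emph{Optimality.} In the example of Theorem \ref{tree}, the vectors $\ee_j$ with $j$ even span a flat orthant. Put $k:=\lfloor1/(4\eps^2)\rfloor$. The convex hulls of
\[
\{r\ee_{4i}:l<i\le l+k\}\qquad\text{and}\qquad\{r\ee_{4i+2}:l<i\le l+k\}
\]
are at distance $r\sqrt{2/k}\ge\sqrt2\,\eps$. Their closed $\eps/5$-neighbourhoods $A$ and $B$ are therefore convex and at distance at least $\eps$. For large $l$, \eqref{visit} shows that the sequence crosses from $A$ to $B$ at least $k$ times. It never leaves the unit ball about $o$, so $\zeta_R=\infty$ for $p=o$ and $R=1$.
\end{proof}

\end{document}
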